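# A finite delay threshold for feedback preparation of GHZ states with single-qubit controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching feedback can prepare entangled states despite any constant delay, provided that suitable control Hamiltonians are available. This paper asks whether a delay can be too long for every feedback law. We consider bounded single-qubit controls and a perfectly efficient continuous measurement of one weighted sum of $\sigma_z$ operators, whose kernel is spanned by $|0\cdots0\rangle$ and $|1\cdots1\rangle$. For $N\ge3$ qubits and a delay above an explicit value, every such controller has probability zero of converging to the GHZ state from a full-rank initial state. For three non-interacting qubits and a short delay, we construct a controller that converges with probability one from any known initial state. The three-qubit problem therefore has a positive and finite delay threshold. For the observable $\sigma_z^{(1)}+\sigma_z^{(2)}-2\sigma_z^{(3)}$, measured with strength $\Gamma$, the threshold lies between $0.045/\Gamma$ and $0.216/\Gamma$.

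## 1. Introduction

GHZ states are a basic resource for quantum networks. When the qubits are far apart, it is natural to entangle them by a joint measurement and to act on each of them separately. The measurement record has to be transmitted and filtered, so the control acts with a delay.

Feedback stabilisation under continuous measurement is developed in [2] and reviewed in [9]. Delay-dependent criteria for given control laws appear in [3], and known delays are compensated in discrete time in [4]. Liu, Dong, Kuang, Petersen and Yonezawa [1] treat GHZ targets with a degenerate observable. Their bang-bang-like law allows any constant delay, and they leave the largest acceptable delay as an open question. Their design needs a Hamiltonian that fixes the target and moves the other GHZ state out of the degenerate eigenspace. Single-qubit fields provide one in their two-qubit example, but cannot do so for $N\ge3$.

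Related obstructions are known. Time-independent Markovian dynamics cannot globally stabilise a GHZ state if every term acts on fewer than $N/2$ qubits [6,7]. The exponential stabilisation in [5] removes the degeneracy by also measuring $\sigma_x^{\otimes N}$. Zhang, Martin and Whaley [8] simulated single-qubit feedback with the observable $2\sigma_z^{(1)}-\sigma_z^{(2)}-\sigma_z^{(3)}$. They obtained poor fidelity and considered it unlikely that any protocol based on this observable would reach fidelity one.

We ask whether the system itself, rather than a particular control law, has a largest acceptable delay. Throughout, detection is perfect, controls are bounded, and the observable has the one-body form of [1]. There are two contributions.

Firstly, three non-interacting qubits can be driven to the GHZ state with probability one by single-qubit fields, from any known initial state, if the delay is short (Theorem 5). This covers the observable of [8] and uses neither the interactions nor the extra measurement mentioned above.

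Secondly, for every $N\ge3$ there is an explicit delay beyond which all single-qubit controllers fail with probability one from full-rank initial states (Theorem 7). This remains true if arbitrary bounded diagonal interactions are added.

To our knowledge, this is the first quantum state that is shown to be almost surely preparable for short delays, but by no admissible law for long ones. Limits on *moment* stabilisation under multiplicative noise are classical [10], and they include mean-square delay margins [11]. Here a limit of that kind, for the moment of order $10/3$, governs almost sure convergence.

Section 2 gives the model. Section 3 designs the controller, and Section 4 proves the impossibility result. Section 5 evaluates the bounds in an example, and Section 6 concludes.

## 2. System model and control task

Let $|\mathbf 0\rangle=|0\cdots0\rangle$ and $|\mathbf 1\rangle=|1\cdots1\rangle$. The target is $\rho_d=|\psi\rangle\langle\psi|$ with $\psi=(|\mathbf 0\rangle+|\mathbf 1\rangle)/\sqrt2$. The observable is $A=\sum_ja_j\sigma_z^{(j)}$, where $\sum_ja_j=0$ and no nonempty proper subfamily of the $a_j$ sums to zero. For measurement strength $\Gamma$, put

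$$L=\sqrt\Gamma A=\sum_jb_j|1\rangle\langle1|^{(j)},\qquad b_j=-2\sqrt\Gamma a_j .$$

The projection $P$ onto $\ker L=\mathrm{span}\{|\mathbf 0\rangle,|\mathbf 1\rangle\}$ has rank two, and $Q=I-P$. The strings obtained by flipping qubit $j$ in $\mathbf 0$ and in $\mathbf 1$ are $e_j$ and $\bar e_j$. We write $\sigma^+=|1\rangle\langle0|$ and $\sigma^-=|0\rangle\langle1|$.

With unit efficiency, the state and the record obey

$$
\begin{aligned}
d\rho_t&=\big(-i[H_t,\rho_t]+L\rho_tL-\tfrac12\{L^2,\rho_t\}\big)dt+\big(\{L,\rho_t\}-2\mathrm{Tr}(L\rho_t)\rho_t\big)dW_t,\\
dY_t&=dW_t+2\mathrm{Tr}(L\rho_t)\,dt .
\end{aligned}\tag{1}
$$

Let $(\mathcal F_t)$ be the filtration of $Y$, with $\mathcal F_t=\mathcal F_0$ for $t<0$. A *controller with delay* $\tau>0$ is a bounded Hamiltonian process $H_t$ that is progressively measurable for $(\mathcal F_{t-\tau})$. It may depend on $\rho_0$ and have unlimited memory. It is *single-qubit* if $H_t$ is a sum of one-qubit operators. The task is to achieve $\rho_t\to\rho_d$ with probability one.

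We use the linear form of (1), see [13]. Let $\mathbb W$ be the measure under which $Y$ is a Wiener process, and let

$$dG_t=(-iH_t-\tfrac12L^2)G_t\,dt+LG_t\,dY_t,\qquad G_0=I.\tag{2}$$

Then $G_t$ is invertible, and $G_t^\dagger G_t$ is a $\mathbb W$-martingale with differential $2G^\dagger LG\,dY$. The state and the physical law $\mathbb P$ are given by

$$\rho_t=\frac{G_t\rho_0G_t^\dagger}{\mathrm{Tr}(G_t\rho_0G_t^\dagger)},\qquad \frac{d\mathbb P}{d\mathbb W}\Big|_{\mathcal F_t}=\mathrm{Tr}(G_t\rho_0G_t^\dagger).\tag{3}$$

The expectation $E$ and the norms $\|\cdot\|_p$ of random variables refer to $\mathbb W$, and $E_{\mathbb P}$ refers to $\mathbb P$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm tr}$ is the trace norm. Constants $c,C>0$ may change from line to line. We use the standard consequence of Itô's formula

$$\Big\|\int_0^tf\,dY\Big\|_p^2\le(p-1)\int_0^t\|f_{t'}\|_p^2\,dt',\qquad p\ge2.\tag{4}$$

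## 3. Two-step control with a short delay

In this section $N=3$ and $H_t=\sum_ju_j\sigma_y^{(j)}$. Thus $-iH_t=\mathcal T(u):=\sum_ju_j(\sigma_j^+-\sigma_j^-)$, and $G_t$ is real. We fix a bound $U>0$ and assume that, for some numbering of the qubits, there are $p_1,p_2,p_3\in(2,4]$ with

$$(p_j-1)^2\big(1-e^{-b_j^2\tau}\big)<1\ \ \text{for all }j,\qquad p_1>\frac{10}3,\qquad \sum_j\frac1{p_j}<1.\tag{5}$$

For small $\tau$ one can take $p_1=p_2=p_3=4$. The indices $j,k,l$ in a product are always distinct.

### 3.1 Control design

The first control step brings the state close to $\rho_d$. The second treats $\ker L$ as a logical qubit, and alternates ever weaker logical $\sigma_z$ measurements with logical rotations that keep this qubit near the equator. Measuring transversally to the state is Jacobs' purification principle [12]. Here neither logical operation is directly available, so both are built from small excursions out of $\ker L$.

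To first order, the amplitudes $x_j=\langle e_j|G|\mathbf 0\rangle$ and $y_j=\langle\bar e_j|G|\mathbf 1\rangle$ follow the linear model

$$dx_j=(u_j-\tfrac12b_j^2x_j)dt+b_jx_jdY,\qquad dy_j=(-u_j-\tfrac12b_j^2y_j)dt-b_jy_jdY.\tag{6}$$

From now on $x_j,y_j$ denote exact solutions of (6). Drop the index $j$. For a gain $\kappa>0$, let $K(t)=\exp(-b^2t/2-\kappa(t-\tau)^+)$. Given $w_0\in\mathbb R$ and a deterministic input $m$, define

$$
\begin{aligned}
w_t&=e^{-b^2t/2}w_0+b\int_0^te^{-b^2(t-t')/2}s_{t'}\,dY_{t'},\\
s_t&=m_t+b\int_0^tK(t-t')w_{t'}\,dY_{t'},\\
v_t&=-\kappa b\int_0^{(t-\tau)^+}K(t-t')w_{t'}\,dY_{t'}.
\end{aligned}\tag{7}
$$

If $w_0=m_0=0$ and $m$ is smooth, then $x=w+s$ and $y=w-s$ solve (6) with the control

$$u=\dot m+\tfrac12b^2m+v.\tag{8}$$

This is a predictor feedback with delay $\tau$.

**Lemma 1.** *There are $\kappa,\nu>0$ such that, for each qubit, the quantity $\Xi=\sup_te^{\nu t/2}(|w_t|+|s_t-m_t|+|v_t|)$ satisfies*

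$$\|\Xi\|_{p_j}\le C(|w_0|+|m|_\nu),\qquad\text{where } |m|_\nu^2=\int_0^\infty e^{2\nu t}m_t^2\,dt .$$

*Proof.* Let $p=p_j$ and $2\nu<b^2$, and write $|f|_\nu^2=\int e^{2\nu t}\|f_t\|_p^2dt$ for a process $f$. By (4), first on bounded intervals,

$$|w|_\nu\le C|w_0|+k_1|s|_\nu,\qquad |s|_\nu\le|m|_\nu+k_2|w|_\nu,$$

where $k_1^2=(p-1)b^2/(b^2-2\nu)$ and $k_2^2=(p-1)b^2\int e^{2\nu t}K^2dt$. As $\kappa\to\infty$ and $\nu\to0$, we have $k_1^2k_2^2\to(p-1)^2(1-e^{-b^2\tau})<1$. Hence $|w|_\nu+|s|_\nu\le C(|w_0|+|m|_\nu)$ for suitable $\kappa,\nu$.

By (4) again, $w_t$, $s_t-m_t$ and $v_t$ have $L^p$ norms at most $Ce^{-\nu t}(|w_0|+|m|_\nu)$. The processes $w_t$, $s_t-m_t$ and $v_{t+\tau}$ satisfy linear Itô equations with noise coefficients proportional to $s$ or $w$. Doob's inequality therefore gives the same bound for their suprema over $[t,t+1]$. Summing over integer $t$ proves the lemma. ∎

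The logical rotation will be determined by

$$\mathcal V=\int_0^\infty\sum_kb_k^2\,E[s_kw_jw_l]\,dt .$$

By Lemma 1 and Hölder's inequality, $\mathcal V$ is a bounded trilinear form in the three data $(w_j(0),m_j)$. Let $\Omega(m_1,m_2,m_3)$ be its value when all $w_j(0)=0$.

**Lemma 2.** *There are smooth inputs $m_j^*$, compactly supported in $(\tau,\infty)$, with $\Omega(m_1^*,m_2^*,m_3^*)=1/8$.*

*Proof.* By density, scaling and time translation, it suffices to show that $\Omega\not\equiv0$. The symmetry $(w,Y)\mapsto(-w,-Y)$ of the first two equations in (7) gives

$$\mathcal V=\Omega(m_1,m_2,m_3)+\sum_kw_j(0)w_l(0)\,\Omega_k(m_k)$$

for some linear forms $\Omega_k$. After a time $t_0$, these equations restart with the $\mathcal F_{t_0}$-measurable data $w_{t_0}$ and

$$m'_t=m_{t_0+t}+b\int_0^{t_0}K(t_0+t-t')w_{t'}\,dY_{t'}.$$

Consequently,

$$\mathcal V=\int_0^{t_0}\sum_kb_k^2E[s_kw_jw_l]\,dt+E\,\mathcal V(\text{restart data}).\tag{9}$$

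Suppose that $\Omega\equiv0$. Take all $w(0)=0$ and $m_j=m_l=1_{[0,t_0]}$, and let $m_k$ be an arbitrary input $m$ shifted to start at $t_0$. Qubit $k$ is at rest until $t_0$, so (9) reads

$$0=E[w_j(t_0)w_l(t_0)]\,\Omega_k(m).$$

The expectation is $b_jb_lt_0(1+o(1))$ as $t_0\to0$. Thus every $\Omega_k$ vanishes, and $\mathcal V\equiv0$.

Now take $w(0)=(0,1,1)$, $m_1=1_{[0,1]}$ and $m_2=m_3=0$. Then (9) gives $0=b_1^2t_0(1+o(1))$, a contradiction. ∎

### 3.2 Construction of the control rounds

Fix $\gamma>0$ with $1-\gamma>\max\{10/(3p_1),\sum_j1/p_j\}$. For a small parameter $\varepsilon$, set

$$\omega=\varepsilon^{\sum_j1/p_j},\qquad \iota=\varepsilon^{1-\gamma},\qquad\bar\varepsilon=\varepsilon^{1-\gamma/2},\qquad\mu=\varepsilon^{\gamma/10},\qquad T=\ln^2\varepsilon .$$

Then $\bar\varepsilon\ll\iota\ll\omega$, each by a power of $\varepsilon$. A *round* applies (8), with $w_0=0$ and clipped to $[-U,U]$, during $[0,T]$. It applies zero control during $(T,2T]$. There are two kinds of rounds.

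1. A *rotation round* with sign $\pm$ uses the inputs $\varepsilon^{1/p_j}m_j^*$, with the third input multiplied by $\pm1$.
2. A *measurement round* uses $m_2=m_3=0$ and $m_1(t)=h\,\varphi((t-\tau)/\ell)$. Here $\varphi$ is a smooth bump in $(0,1)$ with $b_1^2\int\varphi^4=1$, and $h,\ell$ are defined by $h^2\ell=\varepsilon^{2/p_1}$ and $h^4\ell=\iota$.

In a measurement round, $\ell=\varepsilon^{4/p_1-1+\gamma}\to0$ and

$$h/\ell=\varepsilon^{3(1-\gamma)/2-5/p_1}\to0,\qquad h^3=(h/\ell)\,h^2\ell\le\varepsilon^{1/2}.\tag{10}$$

This is where $p_1>10/3$ is needed. In both kinds of rounds, the control vanishes on $[0,\tau]$, the term $u_j-v_j$ tends to zero uniformly, and $|m_j|_\nu\le C\varepsilon^{1/p_j}$.

We identify operators on $\ker L$ with $2\times2$ matrices in the basis $|\mathbf 0\rangle,|\mathbf 1\rangle$.

**Proposition 3.** *For small $\varepsilon$, each round has a real random $2\times2$ matrix $R$ with $\|R-I\|\le\mu$, and an event $\mathcal S\in\mathcal F_{2T}$ with $\mathbb W(\mathcal S^c)=O(\bar\varepsilon)$, on which*

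$$
\begin{gathered}
\sup_{t\le2T}\|(G_t-I)P\|\le2\mu,\qquad\sup_{t\le2T}\|G_t\|\le\varepsilon^{-1},\\
\|G_{2T}P-R\|+\|QG_{2T}\|\le\varepsilon^{10}.
\end{gathered}\tag{11}
$$

*Moreover, $E\,R^{\mathsf T}R=I+O(\bar\varepsilon)$ and $E\|R-I\|^2=O(\iota)$. In a measurement round,*

$$E\,R^{\mathsf T}\sigma_zR=\sigma_z+O(\bar\varepsilon),\qquad E\det R\le1-\iota.\tag{12}$$

*In a rotation round with sign $\pm$,*

$$E\,R^{\mathsf T}\sigma_zR=\sigma_z\mp(1+o(1))\,\omega\,\sigma_x+O(\bar\varepsilon),\qquad E\det R\le1.\tag{13}$$

*Proof.* There are four steps.

**Step 1. Comparison with the linear model.** Let $B$ be the event that $\max_j(|w_j|+|s_j-m_j|+|v_j|)$ or $\|(G_t-I)P\|$ reaches $\mu$ by time $T$. Let $\theta$ be the first such time, with $\theta=T$ on $B^c$, and put $R=PG_\theta P$. Clipping is inactive up to $\theta$.

Let $\Theta=\varepsilon^{1/4}+\min(1,\max_j\Xi_j)$. Since $p_j\le4$, Lemma 1 gives $E\Theta^4\le C\varepsilon$. Define

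$$\chi^0=\alpha|\mathbf 0\rangle+\sum_jx_j|e_j\rangle,\qquad\chi^1=\beta|\mathbf 1\rangle+\sum_jy_j|\bar e_j\rangle,$$

where $\alpha=1-\sum_j\int u_jx_j\,dt$ and $\beta=1+\sum_j\int u_jy_j\,dt$. Up to $\theta$, the vector $\chi^i$ satisfies equation (2) with the additional drift $-f^i$, where

$$
\begin{aligned}
f^0&=(\alpha-1)\sum_ju_j|e_j\rangle+\sum\nolimits'u_kx_j|\bar e_l\rangle,\\
f^1&=-(\beta-1)\sum_ju_j|\bar e_j\rangle-\sum\nolimits'u_ky_j|e_l\rangle .
\end{aligned}
$$

Here $\sum'$ runs over the six permutations $(j,k,l)$.

In a rotation round, $|u_j|,|x_j|,|y_j|\le C\Theta$ up to $\theta$. Hence $|\alpha-1|$, $|\beta-1|$ and $|f^i|$ are at most $CT\Theta^2$.

In a measurement round, the sums $\sum'$ vanish, $|x_1|,|y_1|\le C(h+\Theta)$ and $\int|u_1-v_1|\,dt\le Ch$. Hence

$$|f^i|\le CT(h+\Theta)^2(|u_1-v_1|+\Theta).$$

In both cases, using (10),

$$\int_0^T\|f^i_t1_{t\le\theta}\|_2\,dt\le CT^2\varepsilon^{1/2}.$$

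The errors $r^0=G|\mathbf 0\rangle-\chi^0$ and $r^1=G|\mathbf 1\rangle-\chi^1$ satisfy $d|r|^2=2\langle r,f\rangle dt+2\langle r,Lr\rangle dY$. It follows that

$$\sup_tE|r^i_{t\wedge\theta}|^2\le CT^4\varepsilon.\tag{14}$$

On $B$, either $\Theta\ge\mu$ or $\mu\le|r^0_\theta|+|r^1_\theta|+CT(h+\Theta)$. Since $Th\ll\mu$, Markov's inequality gives

$$\mathbb W(B)\le CT^4\varepsilon\mu^{-4}=O(\bar\varepsilon).$$

On $B^c$ we have $|x_j(T)|,|y_j(T)|\le\Xi_je^{-\nu T/2}$. Therefore

$$E\big[\|QG_TP\|^2;B^c\big]\le CT^4\varepsilon,\qquad E\big[x_j(\theta)^2+y_j(\theta)^2\big]=O(\bar\varepsilon).\tag{15}$$

Optional stopping of $G^{\mathsf T}G$ now yields $E\,R^{\mathsf T}R=I+O(\bar\varepsilon)$.

**Step 2. The event $\mathcal S$.** Let $\mathcal S$ be the intersection of $B^c$ with the event (11). For $t\ge T$,

$$G_t=\exp\big(L(Y_t-Y_T)-L^2(t-T)\big)G_T .$$

The squared Hilbert–Schmidt norms of $G_t$, and of $QG_tP$ after time $T$, are martingales. By the maximal inequality and (15), the first two bounds in (11) fail on $B^c$ with probability $O(T^4\varepsilon\mu^{-2}+\varepsilon^2)$.

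Outside an event of probability $O(e^{-cT})$, the exponential at $t=2T$ is within $e^{-cT}$ of $P$. Together with the second bound, this gives the third. Hence $\mathbb W(\mathcal S^c)=O(\bar\varepsilon)$.

**Step 3. Measurement rounds.** Only qubit 1 is driven, so $R$ is diagonal. Thus $R^{\mathsf T}\sigma_zR=\sigma_zR^{\mathsf T}R$, which proves the first part of (12). Itô's formula in (6) gives

$$\alpha-1=b_1\int x_1^2\,dY-\tfrac12x_1^2,\qquad\beta-1=-b_1\int y_1^2\,dY-\tfrac12y_1^2 .$$

Up to $\theta$, both $|x_1^2-m_1^2|$ and $|y_1^2-m_1^2|$ are at most $2|m_1|\Theta+\Theta^2$. Also,

$$E\int_0^T(m_1^2\Theta^2+\Theta^4)\,dt\le C(h^2\ell\,\varepsilon^{1/2}+T\varepsilon)\le CT\varepsilon .$$

With (14), (15) and the bound on $\mathbb W(B)$, we obtain

$$R=I+\sigma_z\,b_1\!\int_0^Tm_1^2\,dY+O_{L^2}(\bar\varepsilon^{1/2}).$$

The Gaussian coefficient of $\sigma_z$ has variance $\iota$. So $E\|R-I\|^2=O(\iota)$. Since $\det R=\frac12\mathrm{Tr}R^{\mathsf T}R-\frac12(R_{00}-R_{11})^2$, we also get $E\det R\le1-(2-o(1))\iota$.

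**Step 4. Rotation rounds.** Step 1 gives $E\|R-I\|^2=O(\bar\varepsilon)$. Also $E\det R\le\frac12E\,\mathrm{Tr}R^{\mathsf T}R\le1$. From $E\,R^{\mathsf T}R=I+O(\bar\varepsilon)$, the matrix $E(R-I)$ is antisymmetric up to $O(\bar\varepsilon)$. Therefore

$$E\,R^{\mathsf T}\sigma_zR=\sigma_z-2E[R_{10}]\,\sigma_x+O(\bar\varepsilon).$$

To find $E R_{10}$, note that $\langle\chi^1,G\mathbf 0\rangle$ has drift $-\langle f^1,G\mathbf 0\rangle$, and that $\langle\chi^1,\chi^0\rangle=0$. By (14) and (15), the expectation of $\langle\chi^1,G\mathbf 0\rangle$ at $\theta$ is $ER_{10}+O(\bar\varepsilon)$. By (14), replacing $G\mathbf 0$ by $\chi^0$ in the drift costs $O(\bar\varepsilon)$. Thus

$$
\begin{aligned}
ER_{10}&=E\int_0^\theta\sum\nolimits'u_ky_jx_l\,dt+O(\bar\varepsilon)\\
&=2E\int_0^\theta\sum_ku_k(w_jw_l-s_js_l)\,dt+O(\bar\varepsilon).
\end{aligned}
$$

The integrand is $\pm\omega$ times a fixed process, which is integrable on $[0,\infty)$ by Lemma 1. Since $\mathbb W(B)\to0$ and $T\to\infty$, replacing $\theta$ by $\infty$ costs $o(\omega)$.

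Finally, we have $ds_j=(u_j-\frac12b_j^2s_j)dt+b_jw_jdY$ and $dw_j=-\frac12b_j^2w_jdt+b_js_jdY$. Using $b_1+b_2+b_3=0$, Itô's formula shows that $s_1s_2s_3-\sum_ks_kw_jw_l$ has drift

$$\sum_ku_k(s_js_l-w_jw_l)+2\sum_kb_k^2s_kw_jw_l .$$

This process vanishes at $0$ and at $\infty$, and Lemma 1 justifies taking expectations. Hence

$$ER_{10}=4\Omega(m_1,m_2,m_3)+o(\omega)=\pm\omega/2+o(\omega),$$

which proves (13). ∎

### 3.3 Stability analysis

The first control step rests on the following lemma. It holds for every delay and is proved in the Appendix.

**Lemma 4.** *For every $\delta>0$ there are $T_0>\tau$, $c_0>0$ and finitely many deterministic controls on $[0,T_0]$, bounded by $U$ and vanishing on $[0,\tau]$, with the following property. For each initial state, one of them gives $\mathbb P(\|\rho_{T_0}-\rho_d\|_{\rm tr}<\delta)\ge c_0$.*

**Theorem 5.** *Let $N=3$ and assume (5). For every $U>0$ and every initial state, there is a controller $H_t=\sum_ju_j\sigma_y^{(j)}$ with delay $\tau$ and $|u_j|\le U$ under which the solution of (1) converges to $\rho_d$ with probability one.*

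*Proof.* There are three steps.

**Step 1. The effect of one round.** Suppose that a round starts from a state $\rho$ with $\mathrm{Tr}(Q\rho)\le\varepsilon^{16}$. Put $\varrho=P\rho P/\mathrm{Tr}(P\rho)$ and

$$X=\mathrm{Tr}(\sigma_x\varrho),\qquad Z=\mathrm{Tr}(\sigma_z\varrho),\qquad\Pi=\sqrt{1-X^2-Z^2}=2\sqrt{\det\mathrm{Re}\,\varrho}.$$

Primes denote values at the end of the round. On $\mathcal S$, (3) and (11) give

$$\frac{d\mathbb P}{d\mathbb W}=\mathrm{Tr}(R\varrho R^{\mathsf T})+O(\varepsilon^7),\qquad\varrho'=\frac{R\varrho R^{\mathsf T}}{\mathrm{Tr}(R\varrho R^{\mathsf T})}+O(\varepsilon^7).$$

They also give $\mathrm{Tr}(Q\rho')=O(\varepsilon^{20})$, and show that the state stays within $O(\mu)$ of $\varrho$ during the round. Proposition 3 then implies

$$
\begin{gathered}
\mathbb P(\mathcal S^c)=O(\bar\varepsilon),\qquad E_{\mathbb P}[(Z'-Z)^2;\mathcal S]=O(\iota),\\
E_{\mathbb P}[Z'-Z;\mathcal S]=\mathrm{Tr}(\varrho\,E R^{\mathsf T}\sigma_zR)-Z+O(\bar\varepsilon),\\
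E_{\mathbb P}[\Pi';\mathcal S]\le\Pi\,E\det R+O(\varepsilon^3).
\end{gathered}
$$

The last bound uses that $R$ is real.

**Step 2. A run of cycles.** A *cycle* is a rotation round with the sign of $Z$, followed by a measurement round with the same $\varepsilon$. If $Z=0$, either sign may be used. Now let primes refer to the end of the cycle, and let $\mathcal S$ be the event that both rounds succeed.

Suppose that $X\ge0.8$. For a fixed integer $M\ge1$, Taylor's formula and Step 1 give

$$E_{\mathbb P}[Z'^{2M};\mathcal S]\le Z^{2M}-M\omega|Z|^{2M-1}+C\iota\big(Z^{2M-2}+\mu^{2M-2}\big)+O(\bar\varepsilon).$$

Choose $M$ so large that $\mu^{2M-2}$ and $(\iota/\omega)^{2M-2}$ are $O(\varepsilon)$. Treating separately the cases where $|Z|$ is above or below a large multiple of $\iota/\omega$, we find that $V=Z^{2M}+\Pi$ satisfies

$$E_{\mathbb P}[V';\mathcal S]\le(1-\iota)V+C\bar\varepsilon.\tag{16}$$

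A *run* performs cycles $n=n_0,n_0+1,\dots$ with $\varepsilon_n=n^{-1/(1-\gamma)}$. Thus $\iota_n=1/n$ and $\sum_n\bar\varepsilon_n<\infty$. It starts from a state within $\delta\le\varepsilon_{n_0}^{16}$ of $\rho_d$. It is aborted at the end of any round whose event $\mathcal S$ fails, and at the end of any cycle with $V>4^{-M}$.

Let $n_0$ be large. Until the run is aborted, the hypothesis of Step 1 is preserved. So is $X\ge0.8$, because $V\le4^{-M}$ implies $X^2\ge11/16$, and $X$ changes by $O(\mu)$ in a cycle.

Let $V_n$ be the value of $V$ before cycle $n$. Set it to zero once an event $\mathcal S$ has failed, and at all indices after the first one with $V_n>4^{-M}$. By (16), $V_n+C\sum_{i\ge n}\bar\varepsilon_i$ is a nonnegative supermartingale. The probability of an abort is therefore at most

$$C\,4^M\Big(\sqrt\delta+\sum_{n\ge n_0}\bar\varepsilon_n\Big),$$

which is below $1/2$ for large $n_0$.

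Since $\sum_n\iota_n=\infty$, (16) also gives $E_{\mathbb P}V_n\to0$. The supermartingale converges, so $V_n\to0$ almost surely. On a run that is never aborted, it follows that $X\to1$. By Step 1, $\rho_t\to\rho_d$ along that run.

**Step 3. Switching.** As in [1,2], we alternate the two control steps. Repeat the controls of Lemma 4 until the filter is within $\delta$ of $\rho_d$, and then start a run. If the run is aborted, begin again.

Each use of Lemma 4 leads, with conditional probability at least $c_0/2$, to a run that is never aborted. Such a run therefore occurs almost surely. Every segment is selected from the record at its starting time and has zero control for its first $\tau$ time units. Hence the whole controller has delay $\tau$. ∎

## 4. Loss of stabilisability with a long delay

The exponent $10/3$ in (5) has a heuristic explanation. With bounded controls, an excursion of height $h$ lasts at least a time of order $h$. The shortest one yields information of order $h^5$ about the logical qubit, and leaves noise of size $h^{3/2}$. If the $p$-th moment of (6) can be stabilised, this noise causes an escape with probability of order $h^{3p/2}$. Information outweighs the risk when $p>10/3$.

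The next lemma, proved in the Appendix, shows that a long delay removes this advantage for every controller. We write $\|\cdot\|_{p,n}$ for the $L^p$ norm conditional on $\mathcal F_{n\tau}$.

**Lemma 6.** *Let $b^2\tau>3\ln(4/3)$ and $p=10/3$. Suppose that, up to a stopping time $\theta$, a complex process satisfies $\xi_0=0$, $|\xi|\le\epsilon$ and*

$$d\xi=(u+f-\tfrac12b^2\xi)\,dt+b\,\xi\,dY,$$

*where $u$ has delay $\tau$, $f$ is adapted, $|u|\le U$ and $|f|\le U|\xi|^2$. Set $\xi_t=0$ for $t\ge\theta$, and let $J_n=\int_{n\tau}^{(n+1)\tau}\|\xi_t\|_{p,n}^2\,dt$. Then, for $\epsilon\le\epsilon_0$,*

$$E\sum_{n\ge0}J_n^{5/3}+E\int_0^\infty|\xi_t|^4dt\le C\epsilon^{10/3}.$$

*The constants $\epsilon_0$ and $C$ depend only on $b,\tau,U$.*

**Theorem 7.** *Let $N\ge3$, and suppose that*

$$4\Gamma\tau\min_ja_j^2>3\ln(4/3).\tag{17}$$

*Let $H_t$ be any controller with delay $\tau$ that is a sum of single-qubit terms and an operator diagonal in the computational basis. If $\rho_0$ has full rank, then the solution of (1) satisfies $\mathbb P(\rho_t\to\rho_d)=0$.*

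*Proof.* Write $-iH_t=-iD_t+\sum_j(u_j\sigma_j^+-\bar u_j\sigma_j^-)$, with $D_t$ diagonal. The constants below depend only on $L$, $\tau$ and the bound on $H$. There are four steps.

**Step 1. A frame that removes the control.** Put $\Lambda=iD+L^2$, and write $\Lambda(s)$ for its diagonal entries. Set $c_j=\Lambda(e_j)-\Lambda(\mathbf 0)$ and $c_j'=\Lambda(\bar e_j)-\Lambda(\mathbf 1)$. Both have real part $b_j^2$. Starting from zero, solve the Stratonovich equations

$$
\begin{aligned}
d\xi_j&=(u_j+\bar u_j\xi_j^2-c_j\xi_j)dt+b_j\xi_j\circ dY,\\
d\zeta_j&=(-\bar u_j-u_j\zeta_j^2-c_j'\zeta_j)dt-b_j\zeta_j\circ dY .
\end{aligned}
$$

Let $|\xi|_*$ be the largest of all $|\xi_j|$ and $|\zeta_j|$. While it is small, define

$$g=\bigotimes_j\begin{pmatrix}1&\zeta_j\\ \xi_j&1\end{pmatrix},\qquad\hat G=g^{-1}G .$$

The noise term in $dg$ is $[L,g]\circ dY$, so the noise term in $d\hat G$ is exactly $L\hat G\circ dY$. Multiplying out the $2\times2$ factors gives

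$$d\hat G=(-\Lambda+\mathcal E)\hat G\,dt+L\hat G\circ dY,$$

where

$$
\begin{aligned}
\mathcal E={}&\sum_j\mathrm{diag}(-\bar u_j\xi_j,\,u_j\zeta_j)^{(j)}+\sum_j(c_j\xi_j\sigma_j^++c_j'\zeta_j\sigma_j^-)\\
&-\Big[\Lambda,\sum_j(\xi_j\sigma_j^++\zeta_j\sigma_j^-)\Big]+O(|\xi|_*^2).
\end{aligned}
$$

By the choice of $c_j$ and $c_j'$, the second and third terms cancel on $|\mathbf 0\rangle$ and on $|\mathbf 1\rangle$. Thus

$$\|\mathcal E\|\le C|\xi|_*,\qquad\|Q\mathcal EP\|\le C|\xi|_*^2.\tag{18}$$

**Step 2. The remaining amplitudes stay small.** Fix a small $\epsilon$, and assume for now that $\|\rho_0-\rho_d\|_{\rm tr}\le\epsilon^4$. Let $z=Q\hat GP$ and $q=5/3$, and let $|z|$ be the entrywise $\ell^q$ norm. Let $\theta$ be the first time at which one of the following holds:

1. $|\xi|_*=\epsilon$;
2. $|z|=\epsilon^{3/2}$;
3. $\|PG^\dagger GP-P\|=1/2$;
4. $\mathrm{Tr}(G\,|\rho_0-\rho_d|\,G^\dagger)=\epsilon^3$.

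Multiply $\xi_j$ by $\exp(i\int\mathrm{Im}\,c_j\,dt)$, which has delay $\tau$, and treat $\zeta_j$ in the same way. By (17), Lemma 6 applies to each of the resulting processes. Let $J_n$ now denote the sum of their $2N$ quantities $J_n$.

Up to $\theta$, (18) gives

$$dz=(-iD-\tfrac12L^2)z\,dt+Lz\,dY+f\,dt,\qquad|f|\le C(\epsilon|z|+|\xi|_*^2).$$

Continue $z$ after $\theta$ by this equation with $f=0$. On a row where $L$ has the eigenvalue $\lambda\ne0$, the homogeneous solution over a time step $\Delta t$ has modulus $\exp(\lambda\Delta Y-\lambda^2\Delta t)$. This modulus is independent of the past, and its $L^q$ norm is $e^{-\lambda^2\Delta t/6}$. Variation of constants and the inequalities of Minkowski and Gronwall give, for small $\epsilon$,

$$\|z_t\|_{q,n}\le e^{-c(t-n\tau)}|z_{n\tau}|+CJ_n,\qquad n\tau\le t\le(n+1)\tau .$$

Take $L^q$ norms, sum the recursion, and use Lemma 6. This yields

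$$E\int_0^\infty|z_t|^qdt\le C\epsilon^{10/3}.\tag{19}$$

On $\{\theta<\infty\}$, the free evolution after $\theta$ contributes at least $c|z_\theta|^q$ to this integral in conditional expectation. Hence case 2 occurs with $\mathbb W$-probability at most $C\epsilon^{10/3}/\epsilon^{5/2}=C\epsilon^{5/6}$.

The martingale $PG^\dagger GP$ has noise coefficient $2(QGP)^\dagger L(QGP)$, whose norm is at most $C(|\xi|_*^2+|z|^2)$ up to $\theta$. By Lemma 6 and (19), case 3 has probability at most $C\epsilon^{10/3}$. Case 4 has probability at most $\epsilon$, by the maximal inequality.

Fix $\epsilon$ so small that the event $\mathcal G$ that none of cases 2–4 occurs at $\theta$ has $\mathbb W(\mathcal G)\ge1/2$. This event includes $\{\theta=\infty\}$. Up to $\theta$, the density in (3) lies in $[1/4,2]$. Therefore $\mathbb P(\mathcal G)\ge1/8$.

**Step 3. On $\mathcal G$, the state escapes or stays mixed.** If $\theta=\infty$, then $G_tP$ always has two singular values at least $1/\sqrt2$. Since $\rho_0\ge\lambda_{\min}(\rho_0)P$, the state $\rho_t$ always has two eigenvalues at least $\lambda_{\min}(\rho_0)/4$. It cannot converge to $\rho_d$.

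Otherwise case 1 occurs. Write $P\hat G_\theta\psi=k_0|\mathbf 0\rangle+k_1|\mathbf 1\rangle$, where $|k_0|^2+|k_1|^2\ge1/2-O(\epsilon)$. Then

$$G_\theta\psi=k_0|\mathbf 0\rangle+k_1|\mathbf 1\rangle+\sum_j\big(k_0\xi_j|e_j\rangle+k_1\zeta_j|\bar e_j\rangle\big)+O(\epsilon^{3/2}).$$

Because $N\ge3$, all the strings in this formula are distinct. The distance of $G_\theta\psi$ from $\mathbb C\psi$ is thus at least

$$\Big(\tfrac12|k_0-k_1|^2+\epsilon^2\min_i|k_i|^2\Big)^{1/2}-O(\epsilon^{3/2})\ge c\epsilon .$$

As case 4 has not occurred, $1-\mathrm{Tr}(\rho_\theta\rho_d)\ge c\epsilon^2>\epsilon^4$, provided that $\epsilon$ was chosen small enough. We have proved, uniformly over the controllers with the given bound and over full-rank initial states, that

$$\mathbb P\big(\|\rho_t-\rho_d\|_{\rm tr}\le\epsilon^4\text{ for all }t\ge0,\ \text{and}\ \rho_t\to\rho_d\big)\le7/8.\tag{20}$$

**Step 4. A zero–one argument.** Let $\mathcal C_n$ be the event that $\rho_t\to\rho_d$ and $\|\rho_t-\rho_d\|_{\rm tr}\le\epsilon^4$ for all $t\ge n$. Conditionally on $\mathcal F_t$, the future is a system of the same type, started from the full-rank state $\rho_t$. By (20), $\mathbb P(\mathcal C_n\mid\mathcal F_t)\le7/8$ for $t\ge n$. Lévy's zero–one law gives $\mathbb P(\mathcal C_n)=0$. The union of the $\mathcal C_n$ is the event of convergence. ∎

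**Remark 8.** Theorem 7 concerns convergence of sample paths. It does not prevent a fixed accuracy from being reached, as Lemma 4 shows for three qubits. We make no claim about convergence in probability, and we do not use the equivalence of the two notions asserted in [1].

## 5. A three-qubit example

Let $\tau_c$ be the supremum of the delays for which, from every initial state, some single-qubit controller achieves $\rho_t\to\rho_d$ with probability one. A controller with delay $\tau$ is also admissible for all shorter delays. The task is therefore solvable for $\tau<\tau_c$ and unsolvable for $\tau>\tau_c$.

**Corollary 9.** *For three qubits and every observable of Section 2,*

$$0<\frac{\ln(9/8)}{4\Gamma\max_ja_j^2}\le\tau_c\le\frac{3\ln(4/3)}{4\Gamma\min_ja_j^2}<\infty .$$

*For $A=\sigma_z^{(1)}+\sigma_z^{(2)}-2\sigma_z^{(3)}$, we have $0.045\le\Gamma\tau_c\le0.216$.*

*Proof.* The general bounds follow from Theorem 5 with all $p_j=4$ and from Theorem 7. In the example, $\frac34\ln\frac43<0.216$. At $\Gamma\tau=0.045$, the numbers $b_j^2\tau$ are $0.18$, $0.18$ and $0.72$. Take $p_1=p_2=3.46$ and $p_3=2.39$. Then

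$$2.46^2(1-e^{-0.18})<0.997,\qquad1.39^2(1-e^{-0.72})<0.992,\qquad\frac2{3.46}+\frac1{2.39}<0.997 .$$

Thus (5) holds. ∎

Up to sign and numbering, this is the observable studied in [8]. Fidelity one is asymptotically attainable with it when $\Gamma\tau\le0.045$. When $\Gamma\tau\ge0.216$, no bounded single-qubit controller converges from a full-rank state, however large its bound.

## 6. Conclusions

Under perfect detection and bounded single-qubit control, almost sure preparation of the three-qubit GHZ state has a positive and finite delay threshold. This threshold is a property of the system and applies to all feedback laws. The impossibility result extends to every $N\ge3$ and to diagonal interactions.

The exact value of $\tau_c$ is not determined here. We have also not shown that short delays suffice for $N\ge4$, and we have not treated imperfect detection. The controller of Section 3 uses ever weaker excursions, and no convergence rate is claimed for it.

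## Appendix

### A.1 Proof of Lemma 4

For a deterministic control, $e^{-LY_t}G_t$ solves an ordinary differential equation whose coefficients are continuous in $Y_t$. So $G_{T_0}$ depends continuously on the path $Y$ in the uniform norm. This is the Doss–Sussmann transformation [14]. Every uniform neighbourhood of a continuous path starting at zero has positive Wiener measure. It therefore suffices to construct suitable piecewise linear paths.

While $Y$ and $u$ are constant, the propagator is $F(u,t)=\exp t(\mathcal T(u)-L^2)$. Its power series gives, uniformly for $|u_j|\le U$,

$$\langle s'|F(u,t)|s\rangle=(1+O(t))\prod_{j:\,s_j'\ne s_j}(\pm u_jt),\tag{21}$$

with the sign $+$ for a flip from $0$ to $1$. Fix a small $t_0$. Let $s^*$ be the string with $s_j^*=1$ exactly when $b_j>0$. It belongs to the largest eigenvalue of $L$, which is simple. We concatenate four stages.

1. Keep $Y$ constant. Wait for a time $\tau$, and then apply $u=U1_S$ for a time $t_0$, where $S$ is a set of qubits. By (21), the rows $\langle s^*|F(U1_S,t_0)$ are triangular with respect to inclusion of the sets $S$, with nonzero diagonal. Hence the rows $\langle\phi_S|=\langle s^*|F(U1_S,t_0)e^{-L^2\tau}$ form a basis. For every state, some $S$ has $\langle\phi_S|\rho_0|\phi_S\rangle\ge c$.
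2. Apply zero control, and let $Y$ increase by $\lambda$ in unit time. After normalisation, the propagator $e^{\lambda L-L^2}$ tends to $|s^*\rangle\langle s^*|$ as $\lambda\to\infty$.
3. Keep $Y$ constant. For a time $t_0$, apply $u_j=-Ua$ if $b_j>0$, and $u_j=U(1-a)$ if $b_j<0$. By (21), the amplitudes from $s^*$ to $\mathbf 0$ and to $\mathbf 1$ are positive for $0<a<1$. The first vanishes only at $a=0$, and the second only at $a=1$. Choose $a$ so that they are equal.
4. Apply zero control with $Y$ constant. The propagator $e^{-L^2t}$ tends to $P$ as $t\to\infty$.

The product, suitably normalised, can be made arbitrarily close to $|\psi\rangle\langle\phi_S|$. On a small neighbourhood of the path, the final state is then within $\delta$ of $\rho_d$ and the density (3) is bounded below. Both statements are uniform over the initial states assigned to $S$. ∎

### A.2 Proof of Lemma 6

Rescale time and, if necessary, change the sign of $Y$, so that $b=1$ and $\tau>3\ln(4/3)$. By monotone convergence, we may assume that $\theta$ is bounded. All processes are zero at negative times. Put $I_n=\int_{n\tau}^{(n+1)\tau}|\xi|^2dt$. Then $I_n\le\tau\epsilon^2$, and Minkowski's inequality gives $EI_n^{p/2}\le EJ_n^{p/2}$. Define

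$$
\begin{aligned}
\mathcal U_t&=\xi_t+\tfrac12\int_0^t\xi\,dt'-\int_0^t\xi\,dY=\int_0^{t\wedge\theta}(u+f)\,dt'-\xi_{\theta-}1_{t\ge\theta},\\
F_t&=\mathcal U_t-E[\mathcal U_t\mid\mathcal F_{t-\tau}].
\end{aligned}
$$

Thus $F$ is the part of the total input that cannot be predicted a time $\tau$ in advance.

**Step 1. The unpredictable input is small.** We claim that

$$\int_0^\infty E|F_t|^pdt\le C\epsilon^p\Big(1+E\sum_nJ_n^{p/2}\Big).\tag{22}$$

Up to a factor two in $L^p$, the conditional expectation may be replaced by any $\mathcal F_{t-\tau}$-measurable predictor. We treat the three parts of $\mathcal U$ separately.

For $t\in[n\tau,(n+1)\tau]$, the part containing $f$ has a prediction error whose $p$-th power is at most

$$C(I_{n-1}+I_n)^p\le C\epsilon^p\big(I_{n-1}^{p/2}+I_n^{p/2}\big).$$

Let $\pi_t=\mathbb W(t-\tau<\theta\le t\mid\mathcal F_{t-\tau})$, so that $\int E\pi_t\,dt=\tau$. The jump contributes at most $\epsilon^p\pi_t$ to the conditional $p$-th moment.

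It remains to predict $\int_0^{t\wedge\theta}u\,dt'$, and we need only do so on $\{\theta>t-\tau\}$. By the equation for $\xi$ and Doob's inequality, the oscillation of this integral over $[t-\tau,t]$ has conditional $L^p$ norm at most $C\epsilon$.

- If $\pi_t\ge1/2$, use the predictor $\int_0^{t-\tau}u\,dt'$.
- If $\pi_t<1/2$, consider the oscillation of the unstopped integral over $[t-\tau,t]$. It is $\mathcal F_{t-\tau}$-measurable, and it equals the stopped oscillation with conditional probability above $1/2$. It is therefore at most $C\epsilon$. Use the predictor $\int_0^tu\,dt'$, which is exact unless $\theta\le t$.

In both cases, the conditional $p$-th moment of the error is at most $C\epsilon^p\pi_t$. This proves (22).

**Step 2. A weighted mean-square inequality.** Fix $t_0=n\tau$, and condition on $\mathcal F_{t_0}$ throughout this step. Tilt the measure by the density

$$\mathcal M_t=\exp\big(\tfrac43(Y_t-Y_{t_0})-\tfrac89(t-t_0)\big).$$

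Under the tilted measure, with expectation $\tilde E$, the process $\tilde Y_t=Y_t-Y_{t_0}-\frac43(t-t_0)$ is a Wiener process. Moreover,

$$d\xi=d\mathcal U+\tfrac56\xi\,dt+\xi\,d\tilde Y .$$

Let $t_*=\max(t_0,t-\tau)$. Variation of constants on $[t_*,t]$ gives

$$
\begin{aligned}
\xi_t&=m_t+\tilde F_t+\int_{t_*}^te^{5(t-t')/6}\xi_{t'}\,d\tilde Y_{t'},\\
\tilde F_t&=F_t+\tfrac56\int_{t_*}^te^{5(t-t')/6}F_{t'}\,dt',
\end{aligned}\tag{23}
$$

where $m_t$ is $\mathcal F_{t_*}$-measurable.

The hypothesis on $\tau$ says that $\int_0^\tau e^{t/3}dt>1$. We can therefore choose $\beta>4/3$ with

$$a:=\int_0^\tau e^{(5/3-\beta)t}dt>1 .$$

Write $[f]^2=\int_{t_0}^\infty e^{-\beta(t-t_0)}\tilde E|f_t|^2dt$. Itô's isometry and Fubini's theorem in (23) give

$$[\xi-\tilde F]^2=[m]^2+a[\xi]^2 .$$

Since $[\xi]<\infty$ and $a>1$, it follows that $[\xi]+[m]\le C[\tilde F]\le C[F]$. Hölder's inequality, with $\|\mathcal M_t\|_{5/2}=e^{4(t-t_0)/3}$, yields

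$$[F]^2\le\int_{t_0}^\infty e^{-(\beta-4/3)(t-t_0)}\|F_t\|_{p,n}^2\,dt.\tag{24}$$

For $t\le t_0+\tau$, the variable $m_t$ is $\mathcal F_{t_0}$-measurable. Rewriting (23) in terms of $Y$ and using (4), we get

$$\|\xi_t\|_{p,n}^2\le C\Big(|m_t|^2+\|\tilde F_t\|_{p,n}^2+\int_{t_0}^t\|\xi_{t'}\|_{p,n}^2\,dt'\Big).$$

By Gronwall's inequality, $J_n$ is at most a constant times the right side of (24). Raise this bound to the power $p/2$, apply Jensen's inequality, take expectations and sum over $n$. The result is

$$E\sum_nJ_n^{p/2}\le C\int_0^\infty E|F_t|^pdt .$$

The left side is finite because $\theta$ is bounded. For small $\epsilon$, (22) now gives $E\sum_nJ_n^{5/3}\le C\epsilon^{10/3}$.

**Step 3. The fourth moment.** Let $I_n'=I_{n-1}+I_n$, and let $O_n$ be the oscillation of $\int\xi\,dY$ over $[(n-1)\tau,(n+1)\tau]$. Take $t<\theta$ in $[n\tau,(n+1)\tau]$. Since the drift is bounded,

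$$|\xi_t-\xi_{t'}|\le C(t-t')+O_n,\qquad t-\tau\le t'\le t .$$

Either $|\xi_t|\le4O_n$, or $|\xi|\ge|\xi_t|/2$ on an interval of length $c|\xi_t|$ ending at $t$. In the second case, $|\xi_t|^3\le CI_n'$. Therefore

$$\int_{n\tau}^{(n+1)\tau}|\xi|^4dt\le C\big((I_n')^{5/3}+O_n^2I_n'\big).$$

The Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities give

$$E[O_n^2I_n']\le CE(I_n')^2\le CE(I_n')^{5/3}.$$

Summing over $n$ and using Step 2 completes the proof. ∎
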